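# A Short Correctness Proof for the Divide-and-Conquer Subgoal-Ordering Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The time needed to find all solutions of a conjunctive goal depends on the order of its subgoals. Ledeniov and Markovitch gave a divide-and-conquer algorithm that finds a cheapest order. In their cost model, costs and intermediate solution counts are positive, solution counts do not depend on the order, and independent subgoals do not affect one another's costs or counts. In this paper we give a short proof of their theorem in the same model. It covers the unmodified algorithm, including its pruning test, with ties broken arbitrarily. The proof consists of two elementary lemmas and one induction, which rearranges a cheapest ordering until it becomes one that the algorithm builds.

## 1. Introduction

A logic program can be slow merely because its subgoals are written in an unfortunate order. Smith and Genesereth (1985) searched for a cheapest order using the cost and the number of solutions of each subgoal. Natarajan (1987) showed that sorting suffices when no free variables are shared. The Divide-and-Conquer (DAC) algorithm of Ledeniov and Markovitch (1998), henceforth LM, generalizes both methods. Their main result is that it returns an ordering of minimal cost (LM, Theorem 3 and Corollary 8).

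LM account for every ordering that the algorithm discards. They show that each is either incompatible with optimality or equivalent to an ordering that is kept. This takes eleven lemmas and a theory of maximal blocks, much of which serves to handle ties.

In this paper we follow a single minimal ordering instead. We show that the subgoals of a recursive call can be rearranged into one of its candidates at no cost, *without cutting or reordering any stretch of the other subgoals*. Rearrangements made for different calls then cannot spoil one another. Pruning is also easy to justify, since the ordering we follow is minimal at all times.

Section 2 describes the model, the algorithm and related work. Section 3 contains the whole correctness proof. Section 4 discusses the assumptions and compares the proof with earlier ones. Appendix A recovers the blockwise invariant of LM's induction, which our proof does not need.

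## 2. Background: Subgoal Ordering by Divide and Conquer

We first fix the cost model, then state the algorithm and review the work it is related to.

### 2.1 Conventions and Assumptions

Let $\mathcal S_0$ be a finite nonempty set of subgoals. Sequences have no repetitions, juxtaposition denotes concatenation, and a *segment* is a contiguous subsequence. Where a set is expected, a sequence stands for the set of its members.

For $\mathcal B\subseteq\mathcal S_0$, the graph $G_{\mathcal B}$ has vertex set $\mathcal S_0\setminus\mathcal B$. Two subgoals are adjacent in it if they share a free variable that $\mathcal B$ does not bind. Thus enlarging $\mathcal B$ never creates an edge. Two sets of vertices are *independent under $\mathcal B$* if no component of $G_{\mathcal B}$ meets both.

Each subgoal $A\notin\mathcal B$ has two *control values*: its cost $c(A|\mathcal B)$ and its number of solutions $n(A|\mathcal B)$. The empty sequence has $c=0$ and $n=1$, and

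$$
\begin{aligned}
c(UV|\mathcal B)&=c(U|\mathcal B)+n(U|\mathcal B)\,c(V|\mathcal B\cup U),\\
n(UV|\mathcal B)&=n(U|\mathcal B)\,n(V|\mathcal B\cup U).
\end{aligned}\tag{1}
$$

An ordering $\sigma$ of $\mathcal S_0$ is *minimal* if it minimizes $Cost(\sigma)=c(\sigma|\emptyset)$. The *rank* of a nonempty sequence is

$$cn(U|\mathcal B)=\frac{n(U|\mathcal B)-1}{c(U|\mathcal B)}.$$

When no condition is written, a segment of an ordering is evaluated under all the subgoals before it.

Throughout the paper we make the following assumptions, which are those of LM.

- **Positivity.** Every $c(A|\mathcal B)$ is positive, and $n(X|\emptyset)>0$ whenever $X$ omits some subgoal. LM require positive costs, and their control values are undefined under a set with no solutions.
- **Order invariance.** $n(X|\emptyset)$ depends only on the set of members of $X$ (LM, Theorem 1 and Equation 4).
- **Independence.** If $\{A\}$ and $\mathcal Y$ are independent under $\mathcal B$, then $A$ has the same control values under $\mathcal B\cup\mathcal Y$ as under $\mathcal B$ (LM, Section 3.2.1, as used in their Lemmas 2 and 4).

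### 2.2 The Algorithm

A recursive call, or *node*, is a pair $(\mathcal S,\mathcal B)$, where $\mathcal S$ is to be ordered and $\mathcal B$ counts as already executed. A *list* over $\mathcal S$ is an ordering of $\mathcal S$ cut into nonempty segments, called *pieces*. Each piece is evaluated under $\mathcal B$ and the pieces before it. A list is *sorted* if the ranks of its pieces are non-decreasing.

Each node returns a set of lists, its *candidates*. There are three cases, according to the subgraph of $G_{\mathcal B}$ induced on $\mathcal S$ (LM, Algorithm 6).

- **Leaf** (no edges). The only candidate consists of the single subgoals, sorted by $cn(\cdot|\mathcal B)$.
- **OR-node** (connected, with an edge). For every $A\in\mathcal S$ and every candidate $L$ of the child $(\mathcal S\setminus\{A\},\mathcal B\cup\{A\})$, apply **Fold** to the list $\langle A\rangle L$. The results that are not rejected are the candidates.
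- **AND-node** (otherwise). Split $\mathcal S$ into *parts* $\mathcal S_1,\dots,\mathcal S_k$. These are the components, except that all isolated subgoals form one part. For every choice of one candidate $L_i$ from each child $(\mathcal S_i,\mathcal B)$, the result of **Merge** on $L_1,\dots,L_k$ is a candidate.

**Merge** repeatedly compares the first remaining pieces of its lists, under $\mathcal B$ and the output so far, and moves one of least rank to the output.

**Fold** returns its list if there is only one piece, or if the first two pieces $U,V$ satisfy $cn(U)\le cn(V)$. Otherwise, let $a$ be the last subgoal of $U$ and $b$ the first subgoal of $V$. Fold performs the *adjacency test*

$$c(ab|\mathcal B')\le c(ba|\mathcal B'),\qquad \mathcal B'=\mathcal B\cup(U\setminus\{a\}).\tag{2}$$

If the test fails, the list is rejected. If it succeeds, Fold joins $U$ and $V$ into one piece and repeats.

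The algorithm returns a cheapest candidate of the root $(\mathcal S_0,\emptyset)$, with its pieces concatenated. From now on we fix one execution, with arbitrary tie-breaking.

### 2.3 Related Work

Proving optimality by transposing neighbors goes back to Smith (1956). Joining tasks into composite tasks and ordering these by a ratio is the classical method for precedence constraints (Horn, 1972; Garey, 1973; Simon & Kadane, 1975; Sidney, 1975; Lawler, 1978). Monma and Sidney (1979) isolated the underlying *adjacent sequence interchange* property, of which Equation 4 below is an instance. Ibaraki and Kameda (1984) applied the method to join ordering. Goemans and Williamson (2000) reproved the correctness of Lawler's algorithm by linear programming.

The DAC algorithm differs from these in that it is given no precedence order, allows arbitrary dependence graphs, and prunes partial results. The only correctness proof for it that we know is that of LM.

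## 3. Correctness of the DAC Algorithm

We first show that the values computed at a node remain valid in a complete ordering. We then prove an exchange lemma and carry out the induction.

### 3.1 Locality of Control Values

**Definition:** A set $\mathcal S\subseteq\mathcal S_0\setminus\mathcal B$ is *closed under $\mathcal B$* if it is a union of components of $G_{\mathcal B}$. An ordering of $\mathcal S_0$ *displays* the list $\langle U_1,\dots,U_m\rangle$ if it has the form $Y_0U_1Y_1\cdots U_mY_m$, where the $Y_i$ may be empty.

**Lemma 1** *Let $\mathcal S$ be closed under $\mathcal B$, and let $\mathcal B\subseteq\mathcal X$. Then $\mathcal S\setminus\mathcal X$ is closed under $\mathcal X$. Every sequence in $\mathcal S\setminus\mathcal X$ has the same control values under $\mathcal X$ as under $\mathcal B\cup(\mathcal X\cap\mathcal S)$.*

**Proof:** The first claim holds because no edges are created. Apply it to $\mathcal B'=\mathcal B\cup(\mathcal X\cap\mathcal S)$. The component in $G_{\mathcal B'}$ of any $A\in\mathcal S\setminus\mathcal X$ lies in $\mathcal S$, so it avoids $\mathcal X\setminus\mathcal B'$. Independence gives the second claim for $A$, and Equation 1 extends it to sequences. □

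Descending from the root, we see that $\mathcal S$ is closed under $\mathcal B$ at every node. Lemma 1 then has two consequences.

- *Pieces keep their values.* A piece of a list over $\mathcal S$ has the same values in the list as in any ordering that displays the list and places $\mathcal B$ before $\mathcal S$. It also keeps its values when the lists of different parts are interleaved.
- *Every candidate is sorted.* This holds at leaves. Merge is an ordinary merge of sorted lists with fixed keys. Fold leaves a sorted tail, and stops only when the first piece is in order with that tail.

### 3.2 Exchanges in a Minimal Ordering

Let $W'$ be a permutation of a nonempty sequence $W$. Equation 1 and order invariance give

$$Cost(XWZ)-Cost(XW'Z)=n(X|\emptyset)\,\big(c(W|X)-c(W'|X)\big),\tag{3}$$

where $n(X|\emptyset)>0$. If nonempty sequences $U$ and $V$ are independent under $X$, then by Lemma 1 neither affects the values of the other. Equation 1 then gives

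$$c(UV|X)-c(VU|X)=c(U|X)\,c(V|X)\,\big(cn(U|X)-cn(V|X)\big).\tag{4}$$

Hence adjacent independent segments of a minimal ordering have non-decreasing ranks, and if their ranks are equal they can be transposed at no cost. The next lemma allows a gap between the segments.

**Lemma 2** *Let $(\mathcal S,\mathcal B)$ be a node and $XUYVZ$ a minimal ordering with $\mathcal B\subseteq X$. Suppose that $U$ and $V$ are nonempty and lie in $\mathcal S$, that $Y$ avoids $\mathcal S$, and that $cn(U)\ge cn(V)$.*

*(a) If $Y$ is nonempty, then $cn(U)=cn(Y)=cn(V)$.*

*(b) If $U$ and $V$ are independent under $X$, then $cn(U)=cn(V)$ and $XVYUZ$ is minimal.*

**Proof:** (a) By Lemma 1, $Y$ is independent of $U$ under $X$, and of $V$ under both $X$ and $XU$. Minimality gives $cn(U)\le cn(Y)\le cn(V)$, so the three ranks are equal.

(b) If $Y$ is empty, minimality gives $cn(U)\le cn(V)$, so the ranks are equal and transposition costs nothing. Otherwise $U,Y,V$ are pairwise independent under $X$, so they keep their common rank in any arrangement. Three adjacent transpositions turn $UYV$ into $VYU$ at no cost. □

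### 3.3 Rearranging a Minimal Ordering into a Candidate

**Definition:** The *$\mathcal S$-outline* of an ordering is obtained by replacing each maximal run of subgoals of $\mathcal S$ with one star.

For example, let $\mathcal S=\{a,b,d\}$. The orderings $x\,a\,b\,y\,z\,d$ and $x\,d\,y\,z\,a\,b$ both have the outline $x\star y\,z\,\star$.

Directly from the definition, two orderings with the same $\mathcal S$-outline

- **(O1)** have the same $\mathcal S'$-outline for every $\mathcal S'\supseteq\mathcal S$;
- **(O2)** have the same prefix before the first subgoal of $\mathcal S$;
- **(O3)** display the same lists over sets disjoint from $\mathcal S$.

**Theorem 1** *Under the assumptions of Section 2.1, let $(\mathcal S,\mathcal B)$ be a node and $\sigma$ a minimal ordering that places all of $\mathcal B$ before all of $\mathcal S$. Then some minimal ordering with the same $\mathcal S$-outline as $\sigma$ displays a candidate of the node.*

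**Proof:** We use induction on $|\mathcal S|$. Leaves form the base, and we treat them together with AND-nodes.

**1. The node is a leaf or an AND-node.** At an AND-node, apply the inductive hypothesis to $\mathcal S_1,\dots,\mathcal S_k$ in turn, each time to the ordering just obtained. Each step preserves the $\mathcal S$-outline by (O1), and so keeps $\mathcal B$ before $\mathcal S$ by (O2). The candidates obtained in earlier steps remain displayed by (O3). We reach a minimal ordering that displays a candidate $L_i$ of every child. Let $M$ be the candidate that Merge builds from them.

At a leaf, take the single subgoals as the parts and as the lists $L_i$, and let $M$ be the candidate of the leaf. Here $\sigma$ already displays every $L_i$.

In both cases the current ordering displays some interleaving $L$ of the $L_i$, and $M$ is a sorted interleaving of them. If $L\ne M$, then two consecutive pieces $U,V$ of $L$ occur in the opposite order in $M$. Write the current ordering as $XUYVZ$, where $Y$ avoids $\mathcal S$. The two pieces come from different parts, so they are independent under $X$. Since $M$ is sorted, $cn(U)\ge cn(V)$.

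By Lemma 2(b), $XVYUZ$ is minimal. It has the same $\mathcal S$-outline, and it displays an interleaving with one fewer inversion relative to $M$. Repeating this step, we reach a minimal ordering that displays $M$.

**2. The node is an OR-node.** Let $A$ be the first subgoal of $\mathcal S$ in $\sigma$. The inductive hypothesis for $(\mathcal S\setminus\{A\},\mathcal B\cup\{A\})$ gives a minimal ordering $\tau$ that displays a candidate $L$ of this child. By (O1), $\tau$ has the same $\mathcal S$-outline as $\sigma$. By (O2), it places $\mathcal B$ before $\mathcal S$ and displays $\langle A\rangle L$.

We follow Fold on this list. Suppose that $\tau$ displays the current list $\langle U,V,\dots\rangle$ and that $cn(U)>cn(V)$. By Lemma 2(a), nothing separates $U$ from $V$ in $\tau$. The subgoals $a,b$ of the adjacency test are therefore adjacent in a minimal ordering, and Equation 3 and Lemma 1 give inequality (2). So Fold continues with $\langle UV,\dots\rangle$, which $\tau$ also displays. Hence Fold never rejects, and $\tau$ displays the candidate it returns. □

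**Corollary 1** *Under the assumptions of Section 2.1, the DAC algorithm returns a minimal ordering, however ties are broken.*

**Proof:** Apply Theorem 1 to the root and any minimal ordering. An ordering that displays a list over $\mathcal S_0$ is the concatenation of that list. So some candidate of the root is minimal, and then so is every cheapest candidate. □

## 4. Discussion

We close with remarks on the scope of the result and on the origin of its ingredients.

### 4.1 Scope of the Result

LM call an ordering of $\mathcal S$ *min-consistent* if it is induced by a minimal ordering that places $\mathcal B$ before $\mathcal S$. Theorem 1 shows that every node with a min-consistent ordering has a min-consistent candidate. This is their *validity*, and it implies the formula they display for *strong validity*. Their verbal definition of strong validity asks for a finer, blockwise equivalence, introduced to support their induction. Appendix A proves that version too.

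Independence is a real assumption of the model, because exact averages over correlated data can violate it. Let $p(X)$ cost 1 and generate $1,\dots,5$. Let $q_1(X)$ and $q_2(X)$ both accept $\{1,2\}$, and let $q_3(X)$ accept $\{2,3,4\}$. Suppose each $q_i$ costs 1 when $X$ is bound and 100 otherwise. A candidate that starts with $p$ ends with $q_3$ and costs $1+5+2+2=10$, and any other candidate costs at least 100. Yet $p\,q_1q_3q_2$ costs 9. So no proof of the theorem can dispense with this assumption.

### 4.2 Relationship to Other Works

The local facts we use are not new. Lemma 1 corresponds to LM's Lemma 3, and Equations 3 and 4 to their Lemmas 1 and 2. The comparison with the gap in Lemma 2(a) occurs in their Lemmas 4 and 5, and the three transpositions in their Lemma 8. Theorem 1 is in the spirit of the job-module results of Sidney (1975) and Lawler (1978), which extend a solution for a subset of the jobs to a global optimum.

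Our contribution is the outline invariant and the induction built on it. LM must trace blocks of equal rank through the ancestors of a node, prove an equivalence between orderings, and carry that equivalence through both kinds of internal node. Here property (O3) and a count of inversions do this work. Section 3 needs no maximal blocks, no averaging of ranks and no classification of discarded orderings.

One could also approach the theorem through scheduling theory, since one choice of first subgoal at each OR-node defines a precedence forest. That route needs the optimality theorem for forests, an identification of Merge and Fold with the classical procedure, and an argument for pruning. The induction above covers all of these at once.

### 4.3 Conclusions

Within LM's cost model, the correctness of the DAC algorithm rests on two facts about a minimal ordering. Pieces that Fold joins are already adjacent in it, and pieces that Merge orders differently can be exchanged in it for free. Preserving outlines allows both facts to be used at every level of the recursion.

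## Appendix A. The Blockwise Form of Strong Validity

This appendix is not used in Section 3. We keep the assumptions of Section 2.1 and take the following notions from LM.

**Definition:** At a node $(\mathcal S,\mathcal B)$, a segment of an ordering of $\mathcal S$ is a *block* if it is one subgoal, or if it is $UV$ for blocks $U,V$ with $cn(U)>cn(V)$. A *max-block* is a block contained in no larger one. Orderings with max-blocks $U_1,\dots,U_m$ and $V_1,\dots,V_m$ are *blockwise-equivalent* if, whenever $\mathcal B\subseteq Y_0$, the ordering $Y_0U_1Y_1\cdots U_mY_m$ is minimal exactly when $Y_0V_1Y_1\cdots V_mY_m$ is.

Every candidate is a sorted list of blocks. By Equation 1, $cn(UV)$ is the average of $cn(U)$ and $cn(V)$ with positive weights $c(U)$ and $n(U)c(V)$, as LM observe in their Lemma 9.

**Lemma 3** *The pieces of a sorted list of blocks are its max-blocks.*

**Proof:** We first show by induction that $cn(P)>cn(W)>cn(Q)$ whenever a block $W$ is split as $PQ$ with $P,Q$ nonempty. By averaging, either inequality implies the other. Write $W=UV$ as in the definition. Either $P$ is a prefix of $U$, and $cn(P)\ge cn(U)>cn(W)$, or $Q$ is a suffix of $V$, and $cn(Q)\le cn(V)<cn(W)$.

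Now suppose that a block crosses the boundary between consecutive pieces $U_j,U_{j+1}$, and split it there as $PQ$. Then $P$ consists of suffixes of pieces and $Q$ of prefixes of pieces, whole pieces included. Averaging gives $cn(P)\le cn(U_j)\le cn(U_{j+1})\le cn(Q)$, a contradiction. □

**Theorem 2** *Under the assumptions of Section 2.1, every min-consistent ordering of a node is blockwise-equivalent to a candidate of that node.*

**Proof:** Call two sorted lists of blocks *twins* if they are connected by moves of two kinds:

- transposing consecutive pieces of equal rank that are independent under $\mathcal B$ and the earlier pieces;
- permuting one piece without changing its cost.

The moves are reversible. By Lemma 2(b) and Equation 3, they preserve minimality of $Y_0U_1Y_1\cdots U_mY_m$ when $\mathcal B\subseteq Y_0$. So twins are blockwise-equivalent, by Lemma 3. We show by induction that a minimal ordering $\sigma$ that places $\mathcal B$ before $\mathcal S$ displays a twin of a candidate.

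**1. Leaves and AND-nodes.** For each part, $\sigma$ displays a twin $K_i$ of a candidate $L_i$; at a leaf, both are the single subgoal. Thus $\sigma$ displays an interleaving $K$ of the $K_i$, which is sorted by Lemma 2(b). Any two sorted interleavings of the same lists are connected by transpositions of the allowed kind. In the interleaving that breaks ties by the index of the part, equal-rank pieces of each part are consecutive, so every move on a $K_i$ can be performed there. Hence $K$ is a twin of the merge of the $L_i$.

**2. OR-nodes.** Here $\sigma$ displays $\langle A\rangle K$, where $K$ is a twin of a candidate $L$ of the child for $A$. Fold $\langle A\rangle K$ and $\langle A\rangle L$ without adjacency tests, obtaining $K'$ and $L'$.

Group the pieces of $K$ and of $L$ by rank. Moves act within groups and preserve the subgoal set and the control values of each group. If the first piece absorbs a piece of rank $\rho$, its rank stays above $\rho$ by averaging, so it absorbs that whole group. The two foldings therefore absorb the same groups, and their first pieces are permutations of each other with equal cost. Thus $K'$ and $L'$ are twins.

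By Lemma 2(a), $\sigma$ displays $K'$. Hence some minimal ordering that places $\mathcal B$ before $\mathcal S$ displays $L'$. By Equation 3 and Lemma 1, all the tests omitted in forming $L'$ succeed, so $L'$ is a candidate. □

## References

Garey, M. R. (1973). Optimal task sequencing with precedence constraints. *Discrete Mathematics, 4*, 37–56.

Goemans, M. X., & Williamson, D. P. (2000). Two-dimensional Gantt charts and a scheduling algorithm of Lawler. *SIAM Journal on Discrete Mathematics, 13*, 281–294.

Horn, W. A. (1972). Single-machine job sequencing with treelike precedence ordering and linear delay penalties. *SIAM Journal on Applied Mathematics, 23*, 189–202.

Ibaraki, T., & Kameda, T. (1984). On the optimal nesting order for computing N-relational joins. *ACM Transactions on Database Systems, 9*, 482–502.

Lawler, E. L. (1978). Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Annals of Discrete Mathematics, 2*, 75–90.

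Ledeniov, O., & Markovitch, S. (1998). The divide-and-conquer subgoal-ordering algorithm for speeding up logic inference. *Journal of Artificial Intelligence Research, 9*, 37–97. arXiv:1105.5442.

Monma, C. L., & Sidney, J. B. (1979). Sequencing with series-parallel precedence constraints. *Mathematics of Operations Research, 4*, 215–224.

Natarajan, K. S. (1987). Optimizing backtrack search for all solutions to conjunctive problems. In *Proceedings of IJCAI-87*.

Sidney, J. B. (1975). Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research, 23*, 283–298.

Simon, H. A., & Kadane, J. B. (1975). Optimal problem-solving search: All-or-none solutions. *Artificial Intelligence, 6*, 235–247.

Smith, D. E., & Genesereth, M. R. (1985). Ordering conjunctive queries. *Artificial Intelligence, 26*, 171–215.

Smith, W. E. (1956). Various optimizers for single-stage production. *Naval Research Logistics Quarterly, 3*, 59–66.
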